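\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\N}{\mathsf N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\GATE}{\mathrm{GATE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tX}{\widetilde X}
\newcommand{\tz}{\widetilde z}

\title{Inference of Any Order for Global Average Treatment Effects\\ with Long Horizons and Small Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

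\begin{document}
\maketitle

\begin{abstract}
The Global Average Treatment Effect (GATE) measures what a platform would gain by extending a policy to its whole market. For an individualized randomized experiment with $n$ days of $m$ intervals, Yu et al.\ (2026) bound the error of a bootstrap for the GATE by $\sqrt n h^2+\sqrt n/m+n^{-1/8}$, where $h$ is a bandwidth and $n^{1/2}\ll m\ll n^{3/2}$. We show that $k$ rounds of day-level bootstrap calibration give the bound $\sqrt n h^2+n^{-(k+1)/2}$, for every fixed $k$, when the standard error is of order $m/\sqrt n$. The horizon may be bounded or as large as $\exp(n^{1-\eta})$. The choice $h=0$ is allowed, and it removes both the bias term and all smoothness conditions. With this choice the same rate holds under short memory, where the standard error is only $\sqrt{m/n}$. Every polynomial rate remains attainable when the first-order variance is nearly degenerate. The test needs no randomization if the outcome errors contain a continuous shock. Otherwise a vanishing Gaussian perturbation suffices.
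\end{abstract}

\section{Introduction}

In an individualized randomized experiment (IRE), a platform gives a new policy to some of its users and follows the treated and control groups over time. The two groups draw on a common supply, so the difference between them need not equal the effect of a full launch. The latter is the Global Average Treatment Effect (GATE).

Motivated by passenger subsidies in ridesharing, \citet{yu} estimate the GATE from group-level aggregates. They fit a varying coefficient decision process (VCDP), form a plug-in estimator $T$, and calibrate it by a multiplier bootstrap. Their Theorem~5.1 bounds the Kolmogorov distance between the law of $T-\GATE$ and its bootstrap estimate by a multiple of
\begin{equation}\label{eq:old}
\sqrt n\,h^2+\sqrt n\,m^{-1}+n^{-1/8},
\end{equation}
provided that $h=o(n^{-1/4})$, $mh\to\infty$ and $m\asymp n^{c}$ with $1/2<c<3/2$. Days are the scarce resource in such experiments, so we ask how fast the error of a test for the GATE can decrease with $n$.

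\textbf{Challenges.} There are three obstacles. First, sharper Gaussian approximation can only go so far, because no procedure estimates the law of $T-\GATE$ uniformly at a rate faster than $n^{-1/2}$. Second, $T$ is a nonlinear function of order $m$ sample moments, whereas classical higher-order bootstrap theory treats a fixed number of moments under a joint Cram\'er condition. Third, the standard error depends on how the errors are correlated within a day. Termwise bounds on the quadratic part of $T$ give $m/n$. Under short memory the standard error is $\sqrt{m/n}$, and such bounds are of no use once $m\ge n$.

\textbf{Contributions.} Theorem~\ref{thm:main} improves on \eqref{eq:old} in four respects.

(i) \textbf{Accuracy.} With $k$ layers of resampling, $n^{-1/8}$ is replaced by $n^{-(k+1)/2}$. The case $k=0$ concerns $T-\GATE$ itself and is rate optimal. The studentized bootstrap gives $n^{-1}$, the double bootstrap gives $n^{-3/2}$, and so on. The same rates bound the error in the level of the test.

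(ii) \textbf{Horizon and bandwidth.} The term $\sqrt n/m$ disappears, and we need only $\log m\le n^{1-\eta}$. The constant does not depend on $m$. Taking $h=0$ removes the term $\sqrt nh^2$ as well.

(iii) \textbf{Small variances.} Under short memory we show that every functional derivative of the estimator has size $\sqrt m$ rather than $m$, even at repeated days. The rates in (i) then persist. We also allow the first derivative to be smaller than the higher ones by almost a factor $\sqrt n$. This occurs when a platform-wide shock cancels between the groups.

(iv) \textbf{Discrete data.} Covariates and states may be discrete. No Cram\'er condition is placed on the vector of moments.

These gains require a different bootstrap from that of \citet{yu}. We also use tail conditions on the errors and a condition on the variance, which their theorem does not list.

\subsection{Related Work}

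\textbf{Inference in varying coefficient decision processes.} The model and the argument behind \eqref{eq:old} come from the work of \citet{luo} on switchback experiments, which builds on \citet{cck}. \citet{li} treat quantile effects. In off-policy evaluation, \citet{duan} analyze the error of a regression plug-in estimator by martingale methods, and \citet{hao} prove consistency of a bootstrap that resamples episodes. Proposition~\ref{prop:dec} is a telescoping identity of the kind familiar in that literature. We use it to control derivatives of all orders at all levels of resampling.

\textbf{Higher-order bootstrap.} The calibration we use is the prepivoting of \citet{beran87,beran88}. For a fixed number of means its accuracy is classical \citep{hallmartin,hall}. For general symmetric statistics, \citet{bgz} and \citet{pz} obtain second-order expansions. In growing dimension, \citet{koike} proves second-order accuracy of a double wild bootstrap, and \citet{das} and \citet{jp} obtain expansions of higher order. These three papers concern rectangles or maxima for normalized or self-normalized sums. They do not cover a nonlinear functional such as $T$.

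\textbf{Techniques.} Adding a small continuous variable to a lattice statistic before bootstrapping it is due to \citet{lahiri}. Splitting a smooth component off a distribution is a standard device; see \citet{bc}. We expand characteristic functions as is customary for $U$-statistics \citep{cjv}. Bootstrap chains, and the action of resampling on polynomial functionals, are used for bias reduction by \citet{kolt} and \citet{schafer}.

\section{Problem Formulation}

\textbf{Data.} The daily records $O_1,\dots,O_n$ are independent with common law $P$. For each interval $t\le m$ and group $a\in\{0,1\}$, a record contains the average outcome $Y_a(t)$, covariates $X_a(t)$ and $\tX_a(t)$, and the demand--supply state $S_a(t)$. It also contains the treated fraction $f(t)$, the market-level covariates $X(t)$ and $\tX(t)$, and the market-level initial state $S(1)$. We call everything except the outcomes the \emph{design}. The dimensions of covariates and states are fixed, while $m$ and $P$ may vary with $n$. For a measure $Q$ we write $Qg=\int g\,dQ$.

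\textbf{Objective.} The GATE is the expected daily outcome per subject when everyone is treated, minus the same quantity when nobody is. We seek an accurate test of
\begin{equation}\label{eq:hyp}
H_0:\GATE\le0\qquad\text{versus}\qquad H_1:\GATE>0 .
\end{equation}

\section{Models for the outcome and state variables}

Let $Z_a(t)=(1,X_a(t),S_a(t))$ and $\tZ_a(t)=(1,f(t),\tX_a(t),S_a(t))$, viewed as columns. The model of \citet{yu} is
\begin{equation}\label{eq:model}
Y_a(t)=\theta_a(t)^\top Z_a(t)+\epsilon_a(t),\qquad
S_a(t+1)=\Theta_a(t)\tZ_a(t)+E_a(t+1),
\end{equation}
with blocks $\theta_a=(\alpha_{0,a},\alpha_{1,a},\alpha_{2,a})$ and $\Theta_a=(\gamma_{0,a},\gamma_{1,a},\Phi_{0,a},\Phi_{1,a})$. Each error is orthogonal to the regressors of its equation. Terms from the state equation are omitted at $t=m$ throughout.

Their Proposition~4.1 identifies the GATE. We take its recursive form as the definition of our target. Starting from $\mu_a(1)=\E S(1)$, put
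\begin{equation}\label{eq:gate}
\begin{gathered}
z_a(t)=(1,\E X(t),\mu_a(t)),\quad \tz_a(t)=(1,a,\E\tX(t),\mu_a(t)),\quad \mu_a(t+1)=\Theta_a(t)\tz_a(t),\\
\GATE=\sum_{t=1}^m\{\theta_1(t)^\top z_1(t)-\theta_0(t)^\top z_0(t)\}.
\end{gathered}
\end{equation}
For another distribution $Q$, run \eqref{eq:gate} with the means and least squares coefficients of $Q$. Denote the results by $z_a^Q(t)$, $\tz_a^Q(t)$ and $\Psi_0(Q)$, so that $\Psi_0(P)=\GATE$. Let $\lambda_a(m)=\alpha_{2,a}(m)$ and $\lambda_a(t)=\alpha_{2,a}(t)+\Phi_{1,a}(t)^\top\lambda_a(t+1)$. Define $\ell=\ell_1-\ell_0$, $U_a(t)$ and $b_a^Q(t)$ by
\begin{gather*}
\ell_a=\lambda_a(1)^\top S(1)+\sum_t\{\alpha_{1,a}(t)^\top X(t)+\lambda_a(t+1)^\top\Phi_{0,a}(t)\tX(t)\},\\
U_a(t)=\begin{pmatrix}\epsilon_a(t)Z_a(t)\\ \{\lambda_a(t+1)^\top E_a(t+1)\}\tZ_a(t)\end{pmatrix},\qquad
b_a^Q(t)=\begin{pmatrix}\{QZ_a(t)Z_a(t)^\top\}^{-1}z_a^Q(t)\\ \{Q\tZ_a(t)\tZ_a(t)^\top\}^{-1}\tz_a^Q(t)\end{pmatrix}.
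\end{gather*}

\begin{proposition}\label{prop:dec}
If the Gram matrices of $Q$ are invertible, then
\begin{equation}\label{eq:dec}
\Psi_0(Q)-\GATE=(Q-P)\ell+\sum_{a=0}^1(2a-1)\sum_{t=1}^m\{QU_a(t)\}^\top b_a^Q(t).
\end{equation}
\end{proposition}

The identity has no remainder. All nonlinearity lies in $b_a^Q(t)$, which uses only the design up to time $t$. Martingale structure in the errors is therefore preserved when the days are reweighted.

\section{Estimation and Inference}

\textbf{Estimation.} Replace each least squares coefficient at time $t$ by the average of its values at times $l$, with weights $\omega_l(t)\propto K((l-t)/(mh))$. The weights sum to one over the times at which that coefficient is defined. For $h=0$ we set $\omega_l(t)=1\{l=t\}$. Let $\Psi_h(Q)$ be the resulting value of \eqref{eq:gate}, and let $P_1$ be the empirical distribution of the days. Then $T=\Psi_h(P_1)$ is the two-step estimator of \citet{yu}, with the state weights normalized over $m-1$ times rather than $m$.

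Writing $\mathsf D_o$ for the point mass at $o$, define the influence function and its variance by
\[
\psi_Q(o)=\frac{d}{dy}\Psi_h\{(1-y)Q+y\mathsf D_o\}\Big|_{y=0},\qquad \sigma^2(Q)=Q\psi_Q^2 .
\]
We set $\Psi_h(Q)=0$ if a Gram matrix is singular. We set $\sigma(Q)=1$ in that case, and also if $Q\psi_Q^2=0$. Let $\psi=\psi_P$ and $\sigma^2=P\psi^2$.

\textbf{Inference.} We resample whole days. Algorithm~1 of \citet{yu} instead gives the two groups independent multipliers, although their proof uses one multiplier per day. The distinction matters. If the groups have identical records, then $T=0$, yet independent multipliers produce the difference of two conditionally independent fits. Resampling days retains the dependence between groups and the variability of the covariate means.

Let $\N$ and $\phi$ be the standard normal distribution function and density, and fix $\tau\in[0,1/2]$. Under $\PP_Q$, let $\hQ$ be the empirical distribution of $n$ independent draws from $Q$, and let $\xi$ be an independent standard normal variable. Put
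\begin{equation}\label{eq:root}
R_0=\Psi_h(\hQ)-\Psi_h(Q),\qquad W=\sqrt{1-\tau^2}\,\frac{\sqrt n\,R_0}{\sigma(\hQ)}+\tau\xi .
\end{equation}
Write $H_k(z;Q)=\PP_Q(R_k\le z)$. Starting from $\Gamma_0(w;Q)=\N(w)$, define for $k\ge1$
\begin{equation}\label{eq:iter}
R_k=\Gamma_{k-1}(W;\hQ),\qquad \Gamma_k(w;Q)=H_k\{\Gamma_{k-1}(w;Q);Q\}.
\end{equation}
For a candidate value $\vartheta$ of the GATE, let $W(\vartheta)$ and $R_k(\vartheta)$ be these statistics computed with $\hQ=P_1$ and with $\vartheta$ in place of $\Psi_h(Q)$. Thus $R_0(\GATE)=T-\GATE$, and $H_k(\cdot;P_1)$ is the bootstrap distribution of $R_k$. The $p$-value is
\[
\widehat p_k(\vartheta)=1-\Gamma_k\{W(\vartheta);P_1\},
\]
and we reject \eqref{eq:hyp} when $\widehat p_k(0)\le\alpha$. For $k=1$ and $\tau=0$ this is the ordinary bootstrap-$t$ test. Appendix~\ref{app:alg} lists the steps.

The assumptions are in Appendix~\ref{app:ass}. They involve a scale $s\in[\sqrt m,m]$ for within-day sums of errors. The choice $s=m$ is always permitted, and $s=\sqrt m$ corresponds to short memory. Define
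\[
\varrho=\max(1,s/\sigma),\qquad \delta=\varrho/\sqrt n,\qquad \beta_n=\sqrt n\,mh^2/\sigma .
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:design}--\ref{as:var} hold, and that $\log m\le n^{1-\eta}$ and $\delta\le n^{-\eta}$ for some $\eta>0$. Suppose either that $n^\eta\delta\le\tau\le1/2$, or that $\tau=0$ and Assumption~\ref{as:cont} holds. For each integer $k\ge0$ there is a constant $C$, depending only on $k$, $\eta$, the dimensions and the constants in the assumptions, such that the following hold.

\noindent\textbf{(i) Bootstrap approximation.} For every $x\ge1$, with probability at least $1-1/x$,
\[
\sup_z\big|\PP\{R_k(\GATE)\le z\}-H_k(z;P_1)\big|\le C\big(\beta_n+x\,\delta^{k+1}\big).
\]
For $k=0$ this needs neither the condition on $\tau$ nor Assumption~\ref{as:cont}.

\noindent\textbf{(ii) Level.} We have
\[
\sup_{0<\alpha<1}\big|\PP\{\widehat p_k(\GATE)\le\alpha\}-\alpha\big|\le C\big(\beta_n+\delta^{k+1}\big).
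\]
In particular, under $H_0$ the test rejects with probability at most $\alpha+C(\beta_n+\delta^{k+1})$.

\noindent\textbf{(iii) Power.} If $\beta_n\to0$, then for each $\alpha\in(0,1)$,
\[
\PP\{\widehat p_k(0)\le\alpha\}=\N\big\{\sqrt{(1-\tau^2)n}\;\GATE/\sigma-\N^{-1}(1-\alpha)\big\}+o(1).
\]
\end{theorem}

The proof of \eqref{eq:old} normalizes $T$ by $m$, which corresponds to $\sigma\asymp m$. In that regime Assumptions~\ref{as:scale} and~\ref{as:var} are automatic, and our rate is
\[
\sqrt n\,h^2+n^{-(k+1)/2}.
\]
More generally, if $h=0$ and $\sigma\asymp s$, the rate is $n^{-(k+1)/2}$, with no logarithmic factor and no term in $m$. One may then take $\tau=n^{-\gamma}$ for any $\gamma\in(0,1/2)$. By (iii), a test with $\tau\to0$ has the same limiting power as the $z$-test with known $\sigma$.

The theorem concerns exact bootstrap distributions, as does \eqref{eq:old}. Its constant depends on $k$ and is not evaluated, so it does not say which $k$ is best at a given small $n$. The next result explains why we change the statistic for $k\ge1$, and why $h=0$ is a reasonable choice.

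\begin{proposition}\label{prop:comp}
\textbf{(i)} Let $h=0$ and $\log m\le n^{1-\eta}$, and fix a design and a state equation satisfying Assumption~\ref{as:design}. There are two laws with this design, satisfying Assumptions~\ref{as:design}--\ref{as:cont} with $\sigma\asymp m$, with the following property. For large $n$ and any estimator $\widehat H$, under at least one of them,
\[
\PP\Big\{\sup_z|\widehat H(z)-\PP(T-\GATE\le z)|\ge cn^{-1/2}\Big\}\ge c,
\]
where $c>0$ is a constant.

\noindent\textbf{(ii)} Suppose Assumptions~\ref{as:design} and~\ref{as:smooth} hold, and that $\E X(t)$ and $\E\tX(t)$ have uniformly bounded total variation in $t$. Let $\sigma_h$ be the value of $\sigma$ at bandwidth $h$. Then $|\sigma_h-\sigma_0|\le Cmh$.
\end{proposition}

Under the conditions of (ii), if $\sigma_0\asymp m$ and $h\to0$, smoothing leaves the first-order variance of $T$ unchanged. All proofs are in Appendix~\ref{app:proofs}.

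\section{Examples}

We check the conditions in three settings. In each, Assumptions~\ref{as:design} and~\ref{as:smooth} hold and the outcome errors are independent of the design. Put $\bar\omega_l=\sum_t\omega_l(t)$, which equals one if $h=0$, and let $\Xi=\sum_l\bar\omega_l\{\epsilon_1(l)-\epsilon_0(l)\}$. By Lemma~\ref{lem:first}, the conditional mean of $\psi$ given the outcome errors is $\Xi$. Together with Lemma~\ref{lem:poly}, this gives
\[
\Var\Xi\le\sigma^2,\qquad \|\psi\|_p\le C_ps .
\]
In all three examples $\Var\Xi\asymp\sigma^2$. Jointly Gaussian outcome errors then satisfy Assumption~\ref{as:cont}, as one sees by regressing them on the single shock $\Xi/\sqrt{\Var\Xi}$.

\begin{example}[\textbf{Group-specific day effects}]
Suppose $\Var\Xi\ge cm^2$, as when each group has its own random intercept for the day. Then $\sigma\asymp s=m$, whatever the dependence within the design. The rate is $\sqrt nh^2+n^{-(k+1)/2}$.
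\end{example}

\begin{example}[\textbf{Short memory}]\label{ex:short}
Let $h=0$. Suppose the pairs $(\epsilon_0(t),\epsilon_1(t))$ are independent over $t$, with $\Var\{\epsilon_1(t)-\epsilon_0(t)\}\ge c$. Suppose also that $(X(t),\tX(t))$ has a bounded range of dependence, and that the state errors satisfy Assumption~\ref{as:scale}(a). Then $\sigma\asymp s=\sqrt m$. The rate is $n^{-(k+1)/2}$ for all $m\le\exp(n^{1-\eta})$.
\end{example}

\begin{example}[\textbf{A platform-wide shock}]
In Example~\ref{ex:short}, add the same independent, centered, sub-Gaussian day effect to all outcomes of both groups. Suppose $z_a(t)=\E Z_a(t)$, as in a balanced A/A experiment. The day effect then cancels from $\psi$, so $\sigma\asymp\sqrt m$ and Assumption~\ref{as:var} still holds. It need not cancel from higher derivatives, so we take $s=m$. The rate is $(m/n)^{(k+1)/2}$ whenever $m\le n^{1-c}$ for some $c>0$.
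\end{example}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{The proposed algorithm}\label{app:alg}

The inputs are the daily records, $h$, $\tau$, the order $k$ and the level $\alpha$.
\begin{enumerate}
\item Compute $T$ and $\sigma(P_1)$. If $\tau>0$, draw $\xi$. Form $W(0)$.
\item Compute $\Gamma_k(\cdot;P_1)$ recursively from $\Gamma_0=\N$. To obtain $\Gamma_r(\cdot;Q)$, resample $n$ days from $Q$, draw a new $\xi$, and evaluate $R_r=\Gamma_{r-1}(W;\hQ)$. Compose the distribution function of $R_r$ over such resamples with $\Gamma_{r-1}(\cdot;Q)$.
\item Reject $H_0$ if $1-\Gamma_k\{W(0);P_1\}\le\alpha$.
\end{enumerate}

\section{Notation and Definitions}

\subsection{Orders of magnitude}

Constants depend only on the quantities named in Theorem~\ref{thm:main} and on fixed indices and exponents. We may assume that $n$ is large, because $\delta\ge n^{-1/2}$. The letter $J$ denotes a sufficiently large constant, and $\|\cdot\|_p$ is the $L^p$ norm.

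An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C_Bn^{-B}$ for every $B$. We write $X\prec x_n$, or $X=O_\prec(x_n)$, if $|X|\le n^\kappa x_n$ w.o.p.\ for every $\kappa>0$. Uniformly bounded moments of all orders imply $X\prec1$. By Markov's inequality, any conditional probability of the complement of a w.o.p.\ event is $\prec n^{-B}$ for every $B$.

Fix an integer $A\ge2$, and write $X\approx Y$ for $X-Y\prec n^{-A}$. Between functions, $\approx$ refers to the supremum of the difference over the stated range.

\subsection{Levels of resampling}

Let $P_0=P$, and for $j\ge1$ let $P_{j+1}$ be the empirical distribution of $n$ draws from $P_j$. For $j\ge1$ we have $P_j=\sum_dw_{j,d}\mathsf D_{O_d}$, with weights independent of the data. Induction and the binomial Chernoff bound give
\begin{equation}\label{eq:weights}
\max_d\,nw_{j,d}\prec1 .
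\end{equation}
A statement holds \emph{at every level} if it holds with $(Q,\hQ)=(P_j,P_{j+1})$ for each fixed $j\ge0$. The symbols $\E$, $\|\cdot\|_p$ and $\prec$ refer to the joint law of the data and all resamples. Put
\[
\G=\sqrt n(\hQ-Q),\qquad Q_\varrho=P+\varrho(Q-P).
\]
The signed measure $Q_\varrho$ has total mass one, and
\begin{equation}\label{eq:dilate}
Q=(1-\varrho^{-1})P+\varrho^{-1}Q_\varrho,\qquad \hQ_\varrho=Q_\varrho+\delta\G .
\end{equation}

\subsection{Polynomial functionals}

A \emph{regular kernel} is a real polynomial $g(o_1,\dots,o_r)$ in the coordinates of $r$ records, with $r$ and the degree bounded by constants, such that
\[
\|g(O_{d_1},\dots,O_{d_r})\|_p\le C_p\quad\text{for all $p$ and all indices, repeated or not.}
\]
Its coefficients may depend on $n$ and $P$. A \emph{$Q$-kernel} results from integrating some arguments of a regular kernel against $Q_\varrho$. By H\"older's and Jensen's inequalities and \eqref{eq:dilate}, $Q$-kernels are closed under sums, products, identification of arguments, and integration of an argument against $P$ or $Q$.

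Let $\cA$ be the class of $Q$-kernels with no free argument, viewed as functionals of $Q$. Let $\cA[z]$ be the polynomials of bounded degree with coefficients in $\cA$. Let $\cB\supset\cA$ consist of sums of boundedly many terms $\xi^i\int g_Q\,d\G^{\otimes l}$, with $g_Q$ a $Q$-kernel and $i$ bounded. Both $\cA$ and $\cB$ are closed under sums, products and multiplication by bounded constants. By \eqref{eq:dilate}, every $F\in\cA$ satisfies
\begin{equation}\label{eq:step}
F(\hQ)=F(Q)+\delta\,\G\dot F_Q+\delta^2V,\qquad V\in\cB .
\end{equation}
Here $\dot F_Q$ is $\varrho^{-1}$ times the influence function of $F$. It is a $Q$-kernel with $Q\dot F_Q=0$.

\section{Assumptions for Theorem~\ref{thm:main}}\label{app:ass}

Below, $M\ge1$, $(M_p)_{p\ge2}$ and $c_\Phi<1$ are constants.

\begin{assumption}\label{as:design}
Every coordinate of the design and of the errors has sub-Gaussian norm at most $M$. The eigenvalues of $\E Z_a(t)Z_a(t)^\top$ and $\E\tZ_a(t)\tZ_a(t)^\top$ are at least $1/M$. All coefficients in \eqref{eq:model} are bounded by $M$, and the maximum absolute row sum of $\Phi_{1,a}(t)$ is at most $c_\Phi$.
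\end{assumption}

\begin{assumption}\label{as:smooth}
Either $h=0$, or $0<h\le1$ and the following hold. The kernel $K$ is nonnegative, symmetric and supported on $[-1,1]$, with $K(0)>0$. The first and second differences in $t$ of each coefficient are bounded by $M/m$ and $M/m^2$.
\end{assumption}

Let $\mathcal F_a(t)$ be generated by $S(1)$ and by $Z_a(l),\tZ_a(l),X(l),\tX(l)$ for $l\le t$.

\begin{assumption}\label{as:scale}
Either $s=m$, or else $h=0$, $\sqrt m\le s<m$, and the following hold for both groups and all $p\ge2$:

(a) $\E\{E_a(t+1)\mid\mathcal F_a(t)\}=0$ for $t<m$;

(b) $\E\{|\sum_ty_t\epsilon_a(t)|^p\mid\mathcal F_a(m)\}^{1/p}\le M_p\,s\,(m^{-1}\sum_ty_t^2)^{1/2}$ for all $y\in\mathbb R^m$;

(c) $\|\ell-P\ell\|_p\le M_ps$.
\end{assumption}

\begin{assumption}\label{as:var}
We have $\sigma>0$ and $\|\psi\|_p\le M_p\sigma$ for all $p\ge2$.
\end{assumption}

\begin{assumption}[needed only if $\tau=0$]\label{as:cont}
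The outcome errors have the form $\epsilon_a(t)=\epsilon_a'(t)+\sum_{i=1}^I\nu_{a,i}(t)\zeta_i$, with $I\le n^M$ and deterministic loadings. The shocks $\zeta_i$ have finite variance. They are independent of one another and of the pair consisting of $\epsilon'$ and the design. The law of each $\zeta_i$ dominates $1/M$ times Lebesgue measure on $[-1/M,1/M]$. Finally,
\[
\sum_{i=1}^I\Big[\sum_l\bar\omega_l\{\nu_{1,i}(l)-\nu_{0,i}(l)\}\Big]^2\ge\sigma^2/M .
\]
\end{assumption}

Assumptions~\ref{as:design} and~\ref{as:smooth} are quantitative versions of Assumptions D.1--D.4 of \citet{yu}, with a tail bound on the errors added. As there, the eigenvalue condition requires the treated fraction to vary between days. Otherwise $\gamma_{0,a}$ and $\gamma_{1,a}$ cannot be separated. Assumption~\ref{as:scale} imposes nothing if $s=m$. Assumption~\ref{as:var} holds whenever $\sigma\ge cs$, by Lemma~\ref{lem:poly}. Assumption~\ref{as:cont} asks that continuous shocks account for a fixed share of the variance.

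\section{Proofs of Propositions and Theorems}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:dec}}

\begin{proof}
Fix a group and drop its index where no confusion arises. Run \eqref{eq:gate} with the means of $Q$ and arbitrary coefficients $\theta',\Theta'$, and mark the results with primes. Then $e_t=\mu'(t)-\mu(t)$ satisfies $e_1=(Q-P)S(1)$ and
\[
e_{t+1}=\Phi_1(t)e_t+r_t,\qquad r_t=\Phi_0(t)(Q-P)\tX(t)+\{\Theta'(t)-\Theta(t)\}\tz'(t).
\]
The recursion for $\lambda$ gives $\sum_t\alpha_2(t)^\top e_t=\lambda(1)^\top e_1+\sum_t\lambda(t+1)^\top r_t$. Hence
\begin{equation}\label{eq:tele}
\begin{aligned}
\sum_t\{\theta'(t)^\top z'(t)-\theta(t)^\top z(t)\}
={}&(Q-P)\ell_a+\sum_t\{\theta'(t)-\theta(t)\}^\top z'(t)\\
&+\sum_t\lambda(t+1)^\top\{\Theta'(t)-\Theta(t)\}\tz'(t).
\end{aligned}
\end{equation}
The least squares coefficients of $Q$ satisfy
\begin{equation}\label{eq:ls}
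\theta'-\theta=(QZZ^\top)^{-1}Q(Z\epsilon),\qquad \Theta'-\Theta=Q(E\tZ^\top)(Q\tZ\tZ^\top)^{-1}.
\end{equation}
Substituting these in \eqref{eq:tele} and subtracting the groups gives \eqref{eq:dec}.
\end{proof}

\subsection{Reduction to a polynomial functional}

\begin{lemma}\label{lem:first}
Under Assumptions~\ref{as:design} and~\ref{as:smooth}, $|\Psi_h(P)-\GATE|\le Cmh^2$. Moreover, given the design, $\psi$ is affine in the outcome errors, and the coefficient of $\epsilon_a(l)$ has mean $(2a-1)\bar\omega_l$.
\end{lemma}

\begin{proof}
If $mh<1$, no smoothing occurs. Otherwise smoothing changes a true coefficient by at most $Mh$. If the window around $t$ lies inside the time range, its weights are symmetric and the change is at most $Mh^2$. Only $O(mh)$ windows fail to lie inside, so the changes sum to at most $Cmh^2$. The contraction condition, which survives smoothing, bounds $\lambda$, $z'$ and $\tz'$ in \eqref{eq:tele}. Taking $Q=P$ there proves the first claim.

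Let $\Sigma=PZ_a(l)Z_a(l)^\top$. By \eqref{eq:ls}, $\epsilon_a(l)$ enters $\psi$ linearly, with coefficient
\[
(2a-1)\sum_t\omega_l(t)z_a'(t)^\top\Sigma^{-1}Z_a(l).
\]
The first coordinates of $Z_a(l)$ and $z_a'(t)$ equal one. Hence $\Sigma^{-1}\E Z_a(l)$ is the first unit vector, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:mom}
At every level, each $V\in\cB$ satisfies $\|V\|_p\le C_p$, and each $F\in\cA$ satisfies $\|F(Q)-F(P)\|_p\le C_p\delta$.
\end{lemma}

\begin{proof}
Consider $\int g_Q\,d\G^{\otimes l}$. Since $\G$ has mass zero, we may center $g_Q$ under $Q$ in each argument. The integral then equals $n^{-l/2}\sum g_Q(O^*_{d_1},\dots,O^*_{d_l})$, where the $O_d^*$ are the draws from $Q$. Group the terms by the partition $\Pi$ of $\{1,\dots,l\}$ into sets of equal indices. Let $b$ be its number of blocks, let $g_Q^\Pi$ be the kernel with the corresponding arguments identified, and put $(n)_b=n(n-1)\cdots(n-b+1)$. For any $\chi$ with $Q\chi=0$, and $\varphi(y)=Qe^{\ii y\chi}$, independence gives
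\begin{equation}\label{eq:part}
\E_Q\Big[e^{\ii u\G\chi}\!\int g_Q\,d\G^{\otimes l}\Big]
=\sum_\Pi\frac{(n)_b}{n^{l/2}}\,\varphi\Big(\frac u{\sqrt n}\Big)^{n-b}
\int g_Q^\Pi\exp\Big\{\frac{\ii u}{\sqrt n}\sum_{i\le b}\chi(o_i)\Big\}dQ^{\otimes b}.
\end{equation}
At $u=0$, partitions with a singleton contribute zero, and the others have $b\le l/2$. Thus $\E_QV\in\cA$ for every $V\in\cB$.

By \eqref{eq:step}, it follows that for $F\in\cA$ there is $F_*\in\cA$ with $\E F(P_{j+1})=\E F_*(P_j)$. Elements of $\cA$ are bounded at $P_0$. Induction on $j$ gives $|\E V|\le C$ at every level. Applying this to even powers of $V$ proves the first claim. The second follows by summing \eqref{eq:step} over the preceding levels.
\end{proof}

\begin{lemma}\label{lem:poly}
Under Assumptions~\ref{as:design}--\ref{as:scale}, $\|\psi\|_p\le C_ps$. Suppose also that Assumption~\ref{as:var} holds, $\log m\le n^{1-\eta}$ and $\delta\le n^{-\eta}$. Then there is $F\in\cA$ with $\dot F_P=\psi/\sigma$ such that, at every level,
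\[
\frac\varrho\sigma\{\Psi_h(Q)-\Psi_h(P)\}-F(Q)\prec n^{-A-1},\qquad
\frac{\sigma(Q)}\sigma-(Q\dot F_Q^2)^{1/2}\prec n^{-A-1}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Power series.}
Let $D(o)$ list the entries of $ZZ^\top$, $Z\epsilon$, $\tZ\tZ^\top$, $E\tZ^\top$, $X$, $\tX$ and $S(1)$, over all times and both groups, each centered under $P$. It has $O(m)$ uniformly sub-exponential coordinates. Both $\Psi_h(Q)$ and $b_a^Q(t)$ are functions of $x=QD$.

For a power series $\mathfrak f(x)=\sum_{\mathbf i}\mathfrak f_{\mathbf i}x^{\mathbf i}$, put $|\mathfrak f|_*=\sum_{\mathbf i}|\mathfrak f_{\mathbf i}|r_0^{|\mathbf i|}$, where $r_0>0$ is a small constant. For a matrix of series, take the maximum row sum of these norms. The norm is submultiplicative. By the Neumann series, each inverse Gram matrix has norm at most $C$. By \eqref{eq:ls}, each least squares coefficient differs from its true value by a series of norm at most $Cr_0$. Smoothing takes convex combinations. So the autoregressive matrices, smoothed or not, have norm at most $c_\Phi+Cr_0\le(1+c_\Phi)/2$. The recursion \eqref{eq:gate} then bounds the norms of the mean states uniformly in $t$, and
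\begin{equation}\label{eq:wiener}
|b_a^Q(t)|_*\le C,\qquad |\Psi_h(Q)|_*\le Cm .
\end{equation}

Suppose $|\mathfrak f|_*\le1$. Let $\mathfrak f^{[l]}$ be the symmetric $l$-linear form of its part of degree $l$, and let $\mathfrak f^{>J}$ be the sum of its terms of degree above $J$. The inequalities of Minkowski and H\"older give
\begin{equation}\label{eq:form}
\big\|\mathfrak f^{[l]}\{D(O_{d_1}),\dots,D(O_{d_l})\}\big\|_p\le C_{l,p}
\end{equation}
for all indices. Summing a geometric series gives
\begin{equation}\label{eq:tail}
|\mathfrak f^{>J}(x)|+|\nabla\mathfrak f^{>J}(x)|_1\le C_Jn^{-\eta J/4}\qquad\text{if }|x|_\infty\le n^{-\eta/4}.
\end{equation}

For $Q=P_j$ with $j\ge1$, the last condition holds w.o.p. Indeed, $\max_dw_{j,d}\le n^{-1+\eta/4}$ w.o.p.\ by \eqref{eq:weights}. Given such weights, Bernstein's inequality bounds the failure probability by $Cm\exp(-cn^{1-3\eta/4})$. We also have
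\begin{equation}\label{eq:maxD}
\big\||D(O_d)|_\infty\big\|_p\le C_p\log(2m)\le C_pn .
\end{equation}

\textbf{Step 2: The size of the derivatives.}
We claim that
\begin{equation}\label{eq:vm}
\Psi_h(Q)-\Psi_h(P)=\sum_{l=1}^{J+1}\int g_l\,dQ^{\otimes l}+\mathfrak R(Q),
\end{equation}
where $g_1=\psi$ and each $g_l/s$ is regular and $P$-centered in every argument. We also claim that, for $Q=P_j$ with $j\ge1$, both $\mathfrak R(Q)$ and the values of its influence function at $O_1,\dots,O_n$ are uniformly $\prec sn^{1-\eta J/4}$. If $s=m$, these claims follow from \eqref{eq:wiener}--\eqref{eq:maxD} by truncating the series of $\Psi_h$.

Let $s<m$, and fix a group $a$. Let $\mathcal G_t$ be generated by the fields $\mathcal F_a(t)$ of all days and by all resampling weights. For any day $d$, any $\mathcal G_t$-measurable vectors $y_t$ and any $p\ge2$,
\begin{equation}\label{eq:transform}
\Big\|\sum_tU_a(t;O_d)^\top y_t\Big\|_p\le C_p\,s\max_t\|y_t\|_{2p}.
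\end{equation}
To see this, treat the two blocks of $U_a$ separately. For the first, condition on $\mathcal G_m$ and use Assumption~\ref{as:scale}(b). For the second, the summands are martingale differences by Assumption~\ref{as:scale}(a) and the independence of days. Burkholder's inequality bounds the norm of their sum by $C_p\sqrt m$ times the largest norm of a summand. In both cases H\"older's inequality completes the bound.

Now truncate each $b_a^Q(t)$ in \eqref{eq:dec} at degree $J$. Apart from $\ell-P\ell$, which is covered by Assumption~\ref{as:scale}(c), the resulting kernels are signed sums over $a$ of
\[
\sum_tU_a(t;o_0)^\top b_a^{[l]}(t)\{D(o_1),\dots,D(o_l)\},\qquad 0\le l\le J.
\]
The series $b_a^Q(t)$ involves only $\mathcal F_a(t)$-measurable coordinates of $D$. Hence \eqref{eq:form} and \eqref{eq:transform} bound these kernels by $C_ps$ in $L^p$, whether or not days are repeated.

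The contribution of group $a$ to $\mathfrak R(Q)$ is, up to sign, $\sum_t\{QU_a(t)\}^\top b_a^{>J}(t)(x)$. Its influence function at $O_e$ is
\[
\sum_t\{U_a(t;O_e)-QU_a(t)\}^\top b_a^{>J}(t)(x)+\sum_t\{QU_a(t)\}^\top\nabla b_a^{>J}(t)(x)\{D(O_e)-x\}.
\]
Multiply the $t$th summands by the indicator that the coordinates of $x$ used by $b_a^Q(t)$ are at most $n^{-\eta/4}$ in absolute value. This indicator is $\mathcal G_t$-measurable, and w.o.p.\ all the indicators equal one. Each $Q$-average is a convex combination over days. So \eqref{eq:tail}, \eqref{eq:maxD}, \eqref{eq:transform} and a union bound over $d$ and $e$ prove the remainder claim.

The bound on $g_1$ gives $\|\psi\|_p\le C_ps$. It used no restriction on $m$ or $\sigma$.

\textbf{Step 3: Rescaling.}
By centering, $\int g_l\,dQ^{\otimes l}=\varrho^{-l}\int g_l\,dQ_\varrho^{\otimes l}$. Put
\[
F(Q)=\sum_{l=1}^{J+1}\frac{\varrho^{1-l}}\sigma\int g_l\,dQ_\varrho^{\otimes l}.
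\]
The first kernel is regular by Assumption~\ref{as:var}. The others are regular because $\varrho^{1-l}s/\sigma\le1$ for $l\ge2$. Thus $F\in\cA$, and the assertions are exact at level zero. Since $\varrho s/\sigma\le\varrho^2\le n$, Step~2 shows that at higher levels
\[
\frac\varrho\sigma|\mathfrak R(Q)|+\max_d|\psi_Q(O_d)/\sigma-\dot F_Q(O_d)|\prec n^{2-\eta J/4}.
\]
Lemma~\ref{lem:mom} gives $Q\dot F_Q^2=1+O_\prec(\delta)$, so $Q\psi_Q^2>0$ w.o.p.\ once $J$ is large. The triangle inequality in $L^2(Q)$ completes the proof.
\end{proof}

From now on $F$ is this functional, and the conditions of Theorem~\ref{thm:main} are in force. Put
\[
v(Q)=Q\dot F_Q^2,\qquad \iota(Q)=\sum_{r\le J}\binom{-1/2}r\{v(Q)-1\}^r,\qquad \chi_Q=\sqrt{1-\tau^2}\,\iota(Q)\dot F_Q,
\]
and let $L=\G\chi_Q+\tau\xi$. Then $v,\iota\in\cA$. Since $v(Q)-1\prec n^{-\eta}$, we have $\iota(Q)\approx\sigma/\sigma(Q)$ and $Q\chi_Q^2\approx1-\tau^2$. Lemma~\ref{lem:poly} and \eqref{eq:step} give, at every level,
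\begin{equation}\label{eq:W1}
W\approx W_1:=\sqrt{1-\tau^2}\,\frac{F(\hQ)-F(Q)}\delta\,\iota(\hQ)+\tau\xi=L+\delta V_1,\qquad V_1\in\cB .
\end{equation}

\subsection{Edgeworth expansions at every level}

Let $u_n=n^{-\eta/2}/\delta$. Then $u_n\ge n^{\eta/2}$ and $u_n/\sqrt n\le n^{-\eta/2}$.

\begin{lemma}\label{lem:low}
For each $V\in\cB$ there is $\mathsf q\in\cA[z]$ such that, at every level,
\[
\E_Q(Ve^{\ii uL})\approx\mathsf q(\ii u;Q)e^{-u^2/2}\qquad\text{on }|u|\le u_n .
\]
For $V=1$ one may take $\mathsf q\in1+\delta z\cA[z]$.
\end{lemma}

\begin{proof}
It suffices to treat $V=\xi^i\int g_Q\,d\G^{\otimes l}$ with $g_Q$ centered. The factor $\E(\xi^ie^{\ii u\tau\xi})$ is bounded, and it equals $e^{-\tau^2u^2/2}$ times a real polynomial in $\ii\tau u$. For the other factor use \eqref{eq:part} with $\chi=\chi_Q$.

Expand the exponential inside the integral to order $J$. By Lemma~\ref{lem:mom}, the remainder contributes $O_\prec(n^{l-\eta J/2})$. If $\Pi$ has $e$ singletons, the terms of order $r<e$ vanish by centering. For $r\ge e$ we have $l+r\ge2b$, so the factor $(n)_bn^{-(l+r)/2}$ is at most one. The retained terms therefore form an element of $\cA[z]$, evaluated at $z=\ii u$.

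It remains to expand $\varphi^{n-b}$. The moments and cumulants of $\chi_Q$ under $Q$ lie in $\cA$. W.o.p., $|\varphi(y)-1|\le1/2$ for $|y|\le n^{-\eta/2}$. Taylor's formula for $\log\varphi$ and the relation $Q\chi_Q^2\approx1-\tau^2$ give, uniformly on $|u|\le u_n$,
\[
(n-b)\log\varphi(u/\sqrt n)-\tau^2u^2/2=-u^2/2+n^{-1/2}\mathsf q_*(\ii u;Q)+O_\prec(n^{-A}u^2).
\]
Here $\mathsf q_*\in z^2\cA[z]$, and the term of degree $r\ge3$ in $n^{-1/2}\mathsf q_*$ is $\prec u^2(|u|/\sqrt n)^{r-2}$. Its quadratic term is $\prec u^2/n$. So w.o.p.\ the absolute values of the last two terms of the display sum to at most $u^2/4$. Exponentiating gives
\[
\varphi(u/\sqrt n)^{n-b}e^{-\tau^2u^2/2}=e^{-u^2/2}\sum_{r\le2A}\frac{\{n^{-1/2}\mathsf q_*(\ii u;Q)\}^r}{r!}+O_\prec(n^{-A}e^{-u^2/8}).
\]
The Gaussian factor in the error absorbs the polynomials found above. This proves the first claim. The second is the case $l=i=0$, since $n^{-1/2}\le\delta$.
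\end{proof}

\begin{lemma}\label{lem:high}
Let $\bar W=L+\delta V$ with $V\in\cB$. At every level and for every $B$,
\[
\sup_{|u|\ge u_n}\E\big|\E_Qe^{\ii u\bar W}\big|\le C_Bn^{-B}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A Gaussian direction.}
Let $G$ be standard normal and independent of a $\sigma$-field $\mathcal H$. Suppose that, on an $\mathcal H$-measurable event of overwhelming probability,
\[
\Delta=c_0+c_1\{G+\mathfrak r(G)\}.
\]
Here $\mathfrak r$ is a real polynomial of bounded degree, and its coefficients, $c_0$ and $c_1$ are $\mathcal H$-measurable. Suppose also that $|c_1|u_n\ge n^{\eta/4}$ and $|\mathfrak r(G)|\le n^{-\eta/4}$ w.o.p. We claim that
\begin{equation}\label{eq:hidden}
\sup_{|u|\ge u_n}\E\big|\E(e^{\ii u\Delta}\mid\mathcal H)\big|\le C_Bn^{-B}.
\end{equation}

All norms on polynomials of bounded degree are equivalent. By the Paley--Zygmund inequality, with conditional probability at least $c$, the value $|\mathfrak r(G)|$ is at least $c$ times the largest absolute coefficient of $\mathfrak r$. Hence the coefficients are at most $Cn^{-\eta/4}$ w.o.p. On that event $|\mathfrak r'(z)|\le1/2$ on the rectangle $|\Re z|\le\log n$, $|\Im z|\le1$. There, $\Im\{z+\mathfrak r(z)\}$ has the sign of $\Im z$ and at least half its size. In the Gaussian integral, shift the segment $[-\log n,\log n]$ by $\ii\operatorname{sign}(uc_1)$. The shifted segment contributes at most $Ce^{-|uc_1|/2}$. The vertical sides and the real tails contribute at most $Ce^{-(\log n)^2/2}$. This proves \eqref{eq:hidden}.

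If $\tau\ge n^\eta\delta$, take $\Delta=\bar W$, $G=\xi$, $c_1=\tau$ and $\mathfrak r(\xi)=\delta V/\tau$, with $\mathcal H$ generated by the data and weights. This proves the lemma in that case. In the remaining steps $\tau=0$, and we find $G$ within the outcome errors.

\textbf{Step 2: Reduction to a sum over the original days.}
The functional $Q(\chi_Q-\psi/\sigma)^2$ lies in $\cA$ and vanishes at $P$. By Lemma~\ref{lem:mom} and Rosenthal's inequality, for even $p\ge4$,
\[
\E|\G(\chi_Q-\psi/\sigma)|^p\le C_p(\delta^{p/2}+n^{1-p/2})\le C_p\delta^{p/2}.
\]
Thus $\bar W=\G\psi/\sigma+O_\prec(n^{-\eta/2})$.

At level zero put $\Delta=\bar W$ and $k_d=1$. At level $j\ge1$, take a conditionally independent copy $\bar W'$ and put $\Delta=\bar W-\bar W'$, so that $\E|\E_Qe^{\ii u\bar W}|^2=\E e^{\ii u\Delta}$. In that case let $k_d$ be the difference between the multiplicities of day $d$ in the two resamples. In both cases it suffices to bound $|\E e^{\ii u\Delta}|$, and
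\begin{equation}\label{eq:Delta}
\Delta=\frac1{\sigma\sqrt n}\sum_dk_d\psi(O_d)+O_\prec(n^{-\eta/2}).
\end{equation}
The $k_d$ are integers independent of the data.

For every $\kappa\in(0,1/4)$, at least $n^{1-\kappa}$ of the $k_d$ are nonzero w.o.p. For $j\ge1$ this is seen as follows. By \eqref{eq:weights}, w.o.p.\ at least $n^{1-\kappa/2}$ days have positive weight in $Q$. The multiplicity of such a day is binomial with parameters $n$ and $i/n$, for an integer $1\le i<n$. Its mode is $i$, and its mass at $i+1$ is $i/(i+1)$ times its mass at $i$. So its largest atom is at most $2/3$, and $k_d\ne0$ with conditional probability at least $1/3$. Changing one of the $2n$ draws changes the number of nonzero $k_d$ by at most two. The bounded differences inequality gives the assertion.

\textbf{Step 3: Splitting the shocks.}
By Lemma~\ref{lem:first}, $\psi=\psi'+\sum_i\Lambda_i\zeta_i$, where $\psi'$ and the $\Lambda_i$ depend only on the design and $\epsilon'$. The same lemma and Assumption~\ref{as:cont} give $\sum_i(\E\Lambda_i)^2\ge\sigma^2/M$. Each $\zeta_i$ has variance at least $c$, so $\sum_i\Lambda_i^2\le C\,\E(\psi^2\mid\text{design},\epsilon')$. With Assumption~\ref{as:var}, we obtain
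\begin{equation}\label{eq:slopes}
\E\sum_i\Lambda_i^2\ge\sigma^2/M,\qquad \E\Big(\sum_i\Lambda_i^2\Big)^2\le C\sigma^4 .
\end{equation}

Let $\varsigma=1/\log n$. The centered normal law with variance $\varsigma^2$, conditioned on $[-1/M,1/M]$, has density at most $1/\varsigma$. We may therefore generate the shocks $\zeta_{d,i}$ using independent Bernoulli variables $I_{d,i}$ of mean $\varsigma/M$, such that $\zeta_{d,i}$ has this conditioned normal law when $I_{d,i}=1$. Replace the conditioned normal variables by unconditioned ones. The joint law changes in total variation by at most $2n^{M+1}\exp\{-(\log n)^2/(2M^2)\}$. This is smaller than every power of $1/n$, so we may work under the new law. All kernels remain the same polynomials.

The variables $A_d=\sigma^{-2}\sum_iI_{d,i}\Lambda_i(O_d)^2$ are independent of one another and of the $k_d$. By \eqref{eq:slopes} and the Paley--Zygmund inequality, $\PP(A_d\ge c\varsigma)\ge c\varsigma^2$. Step~2 and the Chernoff bound show that, for every $\kappa>0$, w.o.p.
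\[
c_1:=\Big(\frac{\varsigma^2}n\sum_dk_d^2A_d\Big)^{1/2}\ge n^{-\kappa}.
\]

Condition on everything except the normal shocks. Their contribution to the sum in \eqref{eq:Delta} is $c_1G$, with $G$ standard normal. (If $c_1=0$, take an auxiliary $G$.) Let $\mathcal H$ be generated by the conditioning variables and by the component of the vector of normal shocks orthogonal to this direction. Given $\mathcal H$, the records are affine in $G$. Since regular kernels are polynomials, the remainder in \eqref{eq:Delta} is a polynomial in $G$ of bounded degree. Write it as $c_1\mathfrak r(G)$. The conditions of Step~1 hold, and \eqref{eq:hidden} completes the proof.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $\bar W=L+\delta V$ and $\bar W'=\bar W+\delta^kV'$, where $V,V'\in\cB$ and $k\ge1$. There are $\mathsf p,\bar{\mathsf p}\in\cA[z]$ such that, at every level and uniformly in $z$,
\[
\PP_Q(\bar W\le z)\approx\N(z)+\delta\,\mathsf p(z;Q)\phi(z),\qquad
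\PP_Q(\bar W'\le z)-\PP_Q(\bar W\le z)\approx\delta^k\,\bar{\mathsf p}(z;Q)\phi(z).
\]
\end{lemma}

\begin{proof}
For $|u|\le u_n$ we have $|u\delta|\le n^{-\eta/2}$. Lemmas~\ref{lem:mom} and~\ref{lem:low} give
\[
\E_Qe^{\ii u\bar W}\approx\sum_{r\le J}\frac{(\ii u\delta)^r}{r!}\E_Q(V^re^{\ii uL})
\approx\{1+\delta\,\ii u\,\mathsf q(\ii u;Q)\}e^{-u^2/2}=:\mathfrak e(u),
\]
with $\mathsf q\in\cA[z]$. For $r\ge1$, $(\ii u)^re^{-u^2/2}$ is the Fourier--Stieltjes transform of $(-1)^r\phi^{(r-1)}$. So $\mathfrak e$ is the transform of $\mathcal E=\N+\delta\mathsf p\phi$, where $\mathsf p\in\cA[z]$ depends linearly on $\mathsf q$. Esseen's smoothing inequality gives
\[
\sup_z|\PP_Q(\bar W\le z)-\mathcal E(z)|\le\frac1\pi\int_{|u|\le n^A}\frac{|\E_Qe^{\ii u\bar W}-\mathfrak e(u)|}{|u|}\,du+\frac{24\sup|\mathcal E'|}{\pi n^A}.
\]
The last term is $\prec n^{-A}$. On $|u|\le n^{-A}$ the integrand is $\prec1$, because $\E_Q|\bar W|\prec1$. The range $n^{-A}\le|u|\le u_n$ contributes $O_\prec(n^{-A})$. On the remaining range, Lemma~\ref{lem:high} and Markov's inequality control the integral of $|\E_Qe^{\ii u\bar W}|/|u|$. The term $\mathfrak e$ is negligible there because $u_n\ge n^{\eta/2}$. This proves the first claim.

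For the second, note that $(V+\delta^{k-1}V')^r-V^r\in\delta^{k-1}\cB$ for $r\ge1$. Applying Lemma~\ref{lem:low} to these differences, we may choose the polynomial for $\bar W'$ in $\mathsf q+\delta^{k-1}\cA[z]$. Subtract the two expansions.
\end{proof}

\begin{lemma}\label{lem:iter}
For every $k\ge1$ there are $\pi_{k-1},\mathsf p_k\in\cA[z]$ such that the following hold at every level.

(a) For any random variable $w\prec1$, $\Gamma_{k-1}(w;Q)\approx\N\{w+\delta\pi_{k-1}(w;Q)\}$.

(b) The statistic $W_k=W_1+\delta\pi_{k-1}(W_1;\hQ)$ satisfies $\PP_Q(W_k\le z)\approx\N(z)+\delta^k\mathsf p_k(z;Q)\phi(z)$.

(c) Define $\bar H_k\{\N(z);Q\}=\N(z)+\delta^k\mathsf p_k(z;Q)\phi(z)$, extended by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. Then $H_k(\cdot;Q)\approx\bar H_k(\cdot;Q)$, and w.o.p.
\begin{equation}\label{eq:lip}
|\bar H_k(y;Q)-\bar H_k(y';Q)|\le2|y-y'|+n^{-A}\qquad\text{for all }y,y'.
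\end{equation}
\end{lemma}

\begin{proof}
For $k=1$, (a) and (b) hold with $\pi_0=0$, by Lemma~\ref{lem:edge}. Assume (a) and (b) for some $k$ and all levels. We prove (c) for $k$, and then (a) and (b) for $k+1$.

At $y=\N(z)$, the derivative of $\bar H_k(y;Q)-y$ is $\delta^k\{\mathsf p_k'(z;Q)-z\mathsf p_k(z;Q)\}$. W.o.p.\ this is at most one in absolute value for $|z|\le\log n$, while $|\delta^k\mathsf p_k\phi|\le n^{-A}/4$ for $|z|\ge\log n$. This gives \eqref{eq:lip}. By \eqref{eq:W1} and (a) at the next level, $R_k\approx\N(W_k)$. Together with (b) and \eqref{eq:lip}, this proves (c).

Taylor's formula gives $\N(z+y)=\N(z)+\phi(z)\{y+\sum_{r=2}^Je_r(z)y^r\}+O(|y|^{J+1})$, with fixed polynomials $e_r$. The expression in braces has a formal inverse in $y$ whose coefficients are polynomials in $z$. Truncate the inverse at order $J$ and evaluate it at $\delta^k\mathsf p_k(z;Q)$. This yields $\mathsf q_k\in\cA[z]$ such that
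\begin{equation}\label{eq:inv}
\bar H_k\{\N(z);Q\}\approx\N\{z+\delta^k\mathsf q_k(z;Q)\}\qquad\text{for any }z\prec1 .
\end{equation}
By \eqref{eq:iter}, (a), (c) and \eqref{eq:inv}, statement (a) holds for $k+1$ with
\[
\pi_k(w;Q)=\pi_{k-1}(w;Q)+\delta^{k-1}\mathsf q_k\{w+\delta\pi_{k-1}(w;Q);Q\}.
\]

It follows that $W_{k+1}=W_k+\delta^k\mathsf q_k(W_k;\hQ)$. Compare this with $\bar W=W_k+\delta^k\mathsf q_k(W_k;Q)$, which lies in $L+\delta\cB$. Let $F_k$ be the distribution function of $W_k$ under $\PP_Q$. By (b) and \eqref{eq:inv}, $\N(\bar W)\approx F_k(W_k)$. By (b), the jumps of $F_k$ are uniformly $\prec n^{-A}$. The law of $F_k(W_k)$ under $\PP_Q$ is therefore within $O_\prec(n^{-A})$ of the uniform law in Kolmogorov distance. Hence $\PP_Q(\bar W\le z)\approx\N(z)$.

Finally, \eqref{eq:step} applied to the coefficients of $\mathsf q_k$ gives $W_{k+1}-\bar W\in\delta^{k+1}\cB$. The second part of Lemma~\ref{lem:edge} proves (b) for $k+1$.
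\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $A=k+2$, so that $n^{1-A}\le\delta^{k+1}$. We may assume $\beta_n\le1$. Write $\vartheta_h=\Psi_h(P)$.

\textbf{Step 1: The smoothing bias.}
We have $\sigma(P_1)\ge\sigma/2$ w.o.p. By Lemma~\ref{lem:first}, $|W(\GATE)-W(\vartheta_h)|\le C\beta_n$ w.o.p. Both statistics are $\prec1$, and between them the map $w\mapsto w+\delta\pi_{r-1}(w;P_1)$ has derivative $1+O_\prec(\delta)$. Lemma~\ref{lem:iter}(a) therefore gives, for $1\le r\le k+1$,
\[
|R_r(\GATE)-R_r(\vartheta_h)|\le C\beta_n+n^{1-A}\qquad\text{w.o.p.}
\]
The distribution function of $R_r(\vartheta_h)$ is $H_r(\cdot;P)$. By Lemma~\ref{lem:iter}(c) at level zero,
\begin{equation}\label{eq:top}
\sup_y|\PP\{R_r(\GATE)\le y\}-\bar H_r(y;P)|\le C(\beta_n+n^{1-A}).
\end{equation}

\textbf{Step 2: Part (i) for $k\ge1$.}
Apply Lemma~\ref{lem:iter}(c) at level one, and Lemma~\ref{lem:mom} to the coefficients of $\mathsf p_k$. This gives
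\[
\E\sup_y|H_k(y;P_1)-\bar H_k(y;P)|\le\delta^k\,\E\sup_z|\mathsf p_k(z;P_1)-\mathsf p_k(z;P)|\phi(z)+Cn^{1-A}\le C\delta^{k+1}.
\]
Markov's inequality and \eqref{eq:top} with $r=k$ prove the claim.

\textbf{Step 3: Part (i) for $k=0$.}
We use the following consequence of Theorem~2.1 of \citet{cs}. Let $\mathcal S=\sum_i\mathcal S_i$, where $\mathcal S_i$ is a centered function of the $i$th of $n$ independent observations and $\E\mathcal S^2=1$. Let $\Delta$ be a function of all the observations, and let $\Delta_i$ be a function of all but the $i$th. Then
\[
\sup_z|\PP(\mathcal S+\Delta\le z)-\N(z)|\le6.1\sum_i\E|\mathcal S_i|^3+\E|\mathcal S\Delta|+\sum_i\E|\mathcal S_i(\Delta-\Delta_i)|.
\]

By Lemma~\ref{lem:poly} and \eqref{eq:step}, $\sqrt nR_0/\sigma\approx\G\dot F_Q+\delta V$, where $V\in\cB$ does not involve $\xi$. On the w.o.p.\ event $v(Q)\ge1/2$, apply the inequality under $\PP_Q$ with $\mathcal S=\G\dot F_Q/\sqrt{v(Q)}$ and $\Delta=\delta V/\sqrt{v(Q)}$. Let $\Delta_i$ be the conditional mean of $\Delta$ given the other draws. Since $\Delta$ is a sum of functions of boundedly many draws, its Hoeffding decomposition gives $\sum_i\E_Q(\Delta-\Delta_i)^2\le C\,\E_Q\Delta^2$. By the Cauchy--Schwarz inequality,
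\[
\sup_z\big|\PP_Q(\sqrt nR_0/\sigma\le z)-\N\{z/\sqrt{v(Q)}\}\big|\le C\delta\{Q|\dot F_Q|^3+(\E_QV^2)^{1/2}\}+O_\prec(n^{-A}).
\]
Use this at levels zero and one, together with Lemma~\ref{lem:mom} and $\E|v(P_1)-1|\le C\delta$. We obtain $\E\sup_z|H_0(z;P)-H_0(z;P_1)|\le C\delta$. By the normal approximation at level zero, replacing $\vartheta_h$ by $\GATE$ costs at most $C(\beta_n+\delta)$. Markov's inequality proves the claim. This step did not use Lemma~\ref{lem:high}.

\textbf{Step 4: Parts (ii) and (iii).}
We have $\widehat p_k(\GATE)=1-R_{k+1}(\GATE)$ and $|\bar H_{k+1}(y;P)-y|\le C\delta^{k+1}$ on $[0,1]$. So \eqref{eq:top} with $r=k+1$ gives the bound in (ii). The function $\widehat p_k$ is nondecreasing, so $\widehat p_k(0)\ge\widehat p_k(\GATE)$ under $H_0$. This completes (ii).

By Lemma~\ref{lem:iter}(a) and monotonicity, $\Gamma_k(\cdot;P_1)\to\N$ uniformly in probability. Moreover,
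\[
W(0)=W(\vartheta_h)+\sqrt{(1-\tau^2)n}\,\vartheta_h/\sigma(P_1).
\]
Here $W(\vartheta_h)$ is asymptotically standard normal, $\sigma(P_1)/\sigma\to1$ in probability, and $\sqrt n(\vartheta_h-\GATE)/\sigma\to0$. Slutsky's theorem gives (iii) along any subsequence on which $\sqrt{(1-\tau^2)n}\,\GATE/\sigma$ converges in $[-\infty,\infty]$. Hence (iii) holds along the whole sequence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

\begin{proof}
\textbf{Part (i).}
Take $\theta_0=\theta_1=0$, $\epsilon_0(t)=0$ and $\epsilon_1(t)=y\zeta$, where $\zeta$ is standard normal and independent of the design. The two laws correspond to $y=1$ and $y=1+n^{-1/2}$. Under both, $\GATE=0$. Lemmas~\ref{lem:first} and~\ref{lem:poly} give $\sigma\asymp m$, so all the assumptions hold with $s=m$.

The law of $T$ under the second is its law under the first, scaled by $1+n^{-1/2}$. At level zero and with $\tau=0$, we have $\sqrt nT/\sigma\approx L+\delta V$ for some $V\in\cB$. By Lemma~\ref{lem:edge}, under the first law the distribution function of $\sqrt nT/\sigma$ is $\N+\delta\mathsf p\phi+O(n^{-1})$. The function $\N+\delta\mathsf p\phi$ has derivative at least $c$ near $1$. The two laws of $T$ are therefore at Kolmogorov distance at least $cn^{-1/2}$.

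The Kullback--Leibler divergence between the two laws of the sample is bounded. Their total variation distance is thus at most $1-c$, and Le Cam's two-point argument proves the claim.

\textbf{Part (ii).}
We may assume $mh\ge1$. Fix a group. By \eqref{eq:tele}, the gradient of its value with respect to the coefficients at time $t$ is $\nabla_t=(z(t),\lambda(t+1)\tz(t)^\top)$. The gradients with respect to the means are the coefficients of $\ell_a$. The recursions for $\mu$ and $\lambda$ are contractions. Hence $\nabla_t$ is bounded and has bounded total variation in $t$. For the same reason, evaluating all these gradients at the smoothed coefficients changes them by at most $Cmh^2$ in total.

In $\psi$, the least squares influence function at time $l$ thus has weight $\sum_t\omega_l(t)\nabla_t$, up to errors that sum to at most $Cmh^2$. For $h=0$ its weight is $\nabla_l$. If $l$ is farther than $2mh+1$ from both ends of the time range, then $\omega_l(t)$ depends only on $t-l$ and sums to one over $t$. By bounded variation, these $l$ contribute at most $Cmh$ to $\sum_l|\sum_t\omega_l(t)\nabla_t-\nabla_l|$. The other $l$ number $O(mh)$ and receive weight from $O(mh)$ times $t$, so they also contribute at most $Cmh$. Each least squares influence function and each covariate is bounded in $L^2$. The influence functions at bandwidths $h$ and $0$ therefore differ by at most $Cmh$ in $L^2$, which proves the claim.
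\end{proof}

\end{document}
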